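# Surprise as Computation: A Parallelization Dichotomy for Piecewise-Linear Delta Rules and the Hardness of Pearce–Hall Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditioning theory suggests improving DeltaNet by letting surprise set the learning rate. The recurrence then becomes nonlinear, and it is unclear whether the layer can still be evaluated in parallel over the sequence. We study delta rules with unit keys whose rate, in $[0,2]$, depends on the size of the current error. When the write is a smooth or piecewise-linear function of the error, its slopes largely decide the question. If they stay inside $(0,2)$ by a margin, logarithmically many ordinary DeltaNet passes reproduce the whole nonlinear trajectory, without any forgetting. If some slope leaves $[0,2]$, evaluation is P-hard. On the boundary lie rules, such as the clipped delta rule, that never amplify a perturbation. We prove that the nonlinear, rational piecewise-linear ones are P-hard under reductions using $O(\log^2 n)$ space, as are saturating rules such as $\tanh$. Hence, unless all of P is solvable in polylogarithmic space, a rational piecewise-linear rule is parallelizable exactly when it is linear or all its slopes lie in $(0,2)$. We also prove that PH-attention is P-hard for every nonzero associability weight, and we give a Pearce–Hall variant that is parallelizable. All hardness results are worst-case, with growing key dimension.

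## 1 Introduction

Qiao (2025) matches the write rules of linear attention to models of animal learning, with DeltaNet as the Rescorla–Wagner rule. That paper also proposes importing other learning models as architectures. Its example is PH-attention, in which unsigned prediction errors control the learning rate, following Pearce and Hall (1980).

An imported rule faces a test that no animal faces. To be trained at scale, it must be evaluated on all tokens in parallel. DeltaNet passes this test because its update is affine in the state. Once the rate depends on the error, that argument is lost. The same difficulty arises whenever a test-time-training layer replaces the squared loss with another loss. Common responses are to use stale errors within a chunk or to refine a guessed trajectory iteratively. Neither tells us which rules admit a fast parallel algorithm on every input.

One might expect every nonlinear rule to be sequential, or every stable rule to be parallel. Under a standard complexity assumption, both expectations are wrong. Consider a delta rule that clips large errors. It is gradient descent on a convex loss with a safe step size, and no step increases the distance between two states. We show that it nevertheless evaluates arbitrary Boolean circuits. If the clip is given any fixed positive leak, logarithmically many DeltaNet passes compute the rule.

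**Separating unconditional from conditional statements.** We mark a statement **[D]** when it is derived outright and **[C]** when it needs a complexity assumption. The algorithms and the reductions are all [D]. We report no experiments.

**Contributions.**

1. *A classification of surprise-gated delta rules* (Section 2). It is complete for rational piecewise-linear rules. For smooth rules, it leaves open only part of the boundary between the easy and hard cases.
2. *A parallel algorithm for nonlinear rules* (Section 3). Its convergence rate is independent of the sequence length, the dimensions and the keys.
3. *Hardness without instability* (Section 4). Clipped, dead-zone and saturating rules are hard even to approximate, under quasi-polynomial reductions.
4. *The cost of associability* (Section 5). Unless NC = P, PH-attention is parallelizable only where it reduces to DeltaNet. A bounded variant keeps cue-specific rates and is parallelizable.

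## 2 The Classification

**Surprise-gated rules.** A trial consists of a unit key $k_t\in\mathbb R^{d_k}$ and a value $v_t\in\mathbb R^{d_v}$, both row vectors. Starting from $S_0=0$, a gate $\beta(\cdot)$ with values in $[0,2]$ defines
$$
e_t=v_t-k_tS_{t-1},\qquad S_t=S_{t-1}+\beta(\|e_t\|)\,k_t^\top e_t .\tag{1}
$$
Rates in $[0,2]$ are exactly those for which a trial does not enlarge its own error. A constant gate gives DeltaNet.

The *profile* of the rule is the odd function $f(r)=\beta(|r|)\,r$, which we always assume continuous. A profile is *regular* if it is continuously differentiable, or piecewise linear with finitely many pieces. Its *slopes* are the values of $f'$. A piecewise-linear profile is *rational* if its breakpoints and slopes are rational. A profile *saturates* if, for some rational $f_\infty>0$ and some $C$,
$$
0\le f_\infty-f(r)\le C/r\qquad\text{for all }r>0 .
$$

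**The evaluation problem.** Fix a rule. The input is a list of $T$ trials with rational unit keys and rational scalar values, $|v_t|\le T$. The dimension $d_k$ is part of the input. The output is every entry of $S_1,\dots,S_T$ to within $1/T$.

The rule is *parallelizable* if this problem is in NC, meaning that it has uniform circuits of polynomial size and polylogarithmic depth.

The rule is *P-hard* if a logarithmic-space machine can turn any Boolean circuit with fixed inputs into an instance, and can read the circuit's value from any valid output. It is *quasi-P-hard* if this can be done in space $O(\log^2 n)$ for circuits of size $n$. The instance may then have size $n^{O(\log n)}$.

Write polyL for polylogarithmic space. It contains NC (Borodin, 1977) and is closed under both kinds of reduction. So a parallelizable P-hard rule would give NC = P, and a parallelizable quasi-P-hard rule would give P ⊆ polyL. Both conclusions are widely believed false.

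**Theorem 1 (Three regimes, [D]).** *Let $f$ be a profile.*

*(i) (Contracting.) Suppose $f$ is regular with all slopes in $[\mu,2-\mu]$, where $0<\mu\le1$. For any $T,d_k,d_v$ and any trials, $j$ DeltaNet passes, separated by a fixed token-wise map, compute every $S_t$ to Frobenius error at most*
$$
\frac2\mu\,(1-\mu)^j\Big(\sum_{s\le T}\|v_s\|^2\Big)^{1/2}.
$$

*(ii) (Neutral.) The rule is quasi-P-hard if $f$ saturates. It is also quasi-P-hard if $f$ is rational piecewise linear and not linear, with all slopes in $[0,2]$ and some slope equal to $0$ or $2$.*

*(iii) (Expanding.) If $f$ is regular and has a slope outside $[0,2]$, the rule is P-hard. This holds with bounded values, constant accuracy and at most eight nonzero entries per key.*

**Corollary 1 (Dichotomy, [C]).** *Assume P ⊄ polyL. A rational piecewise-linear profile is parallelizable if and only if it is linear or all its slopes lie in $(0,2)$.*

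The proofs are in Appendix A. The criterion has a behavioral reading. If a trial with error $r$ is repeated at once, the second error is $r-f(r)$. The contracting regime consists of the rules for which this map is a strict contraction.

**Table 1.** Examples. Profiles are given for $r\ge0$.

| Rule | Profile $f(r)$ | Evaluation |
|---|---|---|
| Rescorla–Wagner | $\beta r$ | one pass |
| Rate moving from $a$ to $b$ with surprise, $a,b\in(0,2)$ | $ar+(b-a)r^2/(1+r)$ | $O(\log T)$ passes |
| Leaky clip, $0<\mu<1$ | $\mu r+(1-\mu)\min(r,1)$ | $O(\log T)$ passes |
| Clip (Huber loss) | $\min(r,1)$ | quasi-P-hard |
| Dead zone | $\max(r-1,0)$ | quasi-P-hard |
| Soft clip | $\tanh r$ or $r/\sqrt{1+r^2}$ | quasi-P-hard |
| Outlier rejection | $r/(1+r^2)$ | P-hard |
| PH-attention, $w\ne0$ | depends on history | P-hard (Theorem 3) |

## 3 Contracting Rules: Nonlinearity at Logarithmic Cost

The algorithm covers more than Eq. 1. It allows forget gates, token-dependent rates and dependence on past errors.

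Fix keys with $\|k_t\|\le1$, rates $\beta_t\in(0,1]$, and forget matrices $D_t$ of operator norm at most $1$. A *pass* on targets $z=(z_1,\dots,z_T)$ is the gated DeltaNet computation
$$
p_t=k_tD_tS_{t-1},\qquad S_t=D_tS_{t-1}+\beta_tk_t^\top(z_t-p_t),\qquad S_0=0 .\tag{2}
$$
Write $Pz=(p_1,\dots,p_T)$ for its predictions, and set $\|z\|_\beta^2=\sum_t\beta_t\|z_t\|^2$.

**Theorem 2 (Nonlinear rules by repeated passes, [D]).** *Consider the rule*
$$
e_t=v_t-k_tD_tS_{t-1},\qquad S_t=D_tS_{t-1}+\beta_tk_t^\top\big(e_t-\mathcal N_t(e_1,\dots,e_t)\big).
$$
*Suppose that $\mathcal N=(\mathcal N_t)_t$ satisfies $\mathcal N(0)=0$ and is $\theta$-Lipschitz in $\|\cdot\|_\beta$, with $\theta<1$. Define*
$$
z^{(1)}=v,\qquad z^{(j+1)}=v-\mathcal N\big(v-Pz^{(j)}\big).\tag{3}
$$
*Then every state of the pass on $z^{(j)}$ is within $2\theta^j\|v\|_\beta/(1-\theta)$ of the rule's state, in Frobenius norm.*

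All passes use the same keys and gates, and only the targets change. The choice $D_t=I$ is allowed, so the memory need not fade. The proof rests on the fact that a delta rule's predictions never carry more energy than its targets.

## 4 Neutral Rules: Hardness Without Instability

When all slopes lie in $[0,2]$, each step with a scalar value is a 1-Lipschitz map of the state. This obstructs the usual gate-by-gate simulation of a circuit. Copying a bit increases the distance between the two possible states, so a 1-Lipschitz rule must shrink the signal when it copies. After many gates the signal is exponentially small.

We therefore store claims about an error-correcting encoding of the circuit's bits. Each claim is tied to an *average* of earlier claims, so numerical errors add along the circuit instead of multiplying.

**Proposition 1 (Circuits as robust inequalities, [D]).** *Given an $n$-gate NAND circuit, a machine with $O(\log^2n)$ space can list $M$ inequalities $k_i\cdot x\ge b_i$ in $N$ unknowns, a coordinate $x_{\rm out}$, and a tolerance $\Delta\ge1/\mathrm{poly}(n)$, with the following properties.*

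*(a) $M,N\le n^{O(\log n)}$, each $k_i$ is a unit vector, and $|b_i|\le1$. All coefficients have a common denominator of size $\mathrm{poly}(n)$.*

*(b) The system has a solution in $[0,1]^N$.*

*(c) If $x$ violates no inequality by more than $\Delta$, then $x_{\rm out}\ge7/8$ when the circuit outputs $1$, and $x_{\rm out}\le3/8$ when it outputs $0$.*

This proposition adapts known ideas from interactive proofs (Section 6). The link to write rules is that a neutral profile can ignore a satisfied inequality while correcting a violated one. Presenting the inequalities repeatedly as compound cues then makes the memory solve the system. A contracting profile responds to the state on both sides of every inequality, so it cannot do this.

## 5 PH-Attention: The Cost of Associability

PH-attention keeps a trace $a_t\in\mathbb R^{d_k}$, with $a_0=0$. With $e_t$ as in Eq. 1, its update is
$$
\begin{aligned}
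\alpha_t&=\frac{\langle k_t^{\circ2},a_{t-1}\rangle}{\max(\bar a_{t-1},\epsilon)},\\
S_t&=S_{t-1}+2g_t\,\sigma(w\alpha_t+b)\,k_t^\top e_t,\\
a_t&=(1-\eta)a_{t-1}+\eta\|e_t\|k_t^{\circ2}.
\end{aligned}\tag{4}
$$
Here $\sigma$ is the logistic function, $\circ2$ squares entries, and $\bar a$ is the mean entry. The base gate $g_t\in(0,1)$ is computed from the token, so we treat it as part of the input. At $w=0$ the layer is a DeltaNet.

**Theorem 3 (PH-attention is P-hard, [D]).** *Fix any $w\ne0$, $b\in\mathbb R$, $\eta\in(0,1)$ and $\epsilon>0$. Evaluating Eq. 4 is P-hard. This holds with at most four nonzero entries per key, and with accuracy equal to a constant fraction of the largest value.*

The reduction uses the Pearce–Hall effect itself. A new cue is shown together with two old cues. It becomes associable exactly when the old cues fail to predict the outcome, and this is a NAND gate.

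The effect can be kept in a parallel layer if its strength is bounded. Let $\mathrm{clip}_C$ be projection onto the ball of radius $C$.

**Proposition 2 (A parallel Pearce–Hall rule, [D]).** *Keep the trace of Eq. 4 and set $\alpha_t=\langle k_t^{\circ2},a_{t-1}\rangle$. For $\beta\in(0,1]$ and a scalar function $h$, update*
$$
S_t=S_{t-1}+\beta k_t^\top\big(e_t+h(\alpha_t)\,\mathrm{clip}_C(e_t)\big).
$$
*If $\theta=\sup|h|+C\,\mathrm{Lip}(h)<1$, then Theorem 2 applies with this $\theta$.*

Each iteration needs one DeltaNet pass and one exponential moving average. For errors below $C$ the rate is $\beta(1+h(\alpha_t))$. An increasing $h$ therefore gives higher rates to cues that were recently surprising.

## 6 Related Work

**Parallel evaluation of recurrences.** Yang et al. (2024) parallelize the linear delta rule. MesaNet (von Oswald et al., 2025) uses repeated linear-attention passes to solve a linear system. For nonlinear memories, Sun et al. (2024) and Behrouz et al. (2025) take gradients at a state frozen within each chunk, and ParaTTT (Loo et al., 2026) refines the gradient trajectory iteratively. Lim et al. (2024) apply Newton's method to whole trajectories. Gonzalez et al. (2025) tie the performance of such solvers to the largest Lyapunov exponent and obtain polylogarithmic time when it is negative. Theorem 2 needs no contraction of the state.

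**Energy bounds for adaptive filters.** The inequality behind Theorem 2 is the classical $H^\infty$ property of the LMS filter (Hassibi et al., 1996). Rupp and Sayed (1996) combine such inequalities with small-gain arguments to study stability. We use the same mechanism to bound parallel depth.

**Hardness of learning dynamics.** Merrill et al. (2026) separate linear RNNs from suitably constructed nonlinear ones, which can solve P-complete problems. The closest precedent for Theorem 1(iii) is Chatziafratis et al. (2019), who encode computation in online gradient descent for the hinge loss, whose gradient jumps. Our results classify a whole family of fixed rules, including rules whose steps are 1-Lipschitz.

**Robust linear programs.** The arithmetization in Proposition 1 follows the space-bounded interactive proofs of Fortnow and Lund (1993) and Goldwasser et al. (2015). Related hardness results for approximate linear programming, with quasi-polynomial reductions, come from Feige and Kilian (1997) and Kalai et al. (2016). We give a direct proof of the form we need. Solving inequalities by repeated correction is the relaxation method of Agmon (1954) and Motzkin and Schoenberg (1954).

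## 7 Discussion: Design Rules for Error-Driven Layers

**1. Check the slope as well as the rate.** Every rule in Theorem 1 has its rate in $[0,2]$. The regimes are separated by $f'(r)=\beta(r)+r\beta'(r)$. A gate that changes abruptly with surprise can be hard even if its range is modest.

**2. Give every clip a leak.** If a regular $f$ has slopes in $[0,2]$, then $f_\mu(r)=(1-\mu)f(r)+\mu r$ has slopes in $[\mu,2-\mu]$. It is evaluated by $O(\mu^{-1}\log(T/\mu))$ passes. Unless P ⊆ polyL, no algorithm for the leaky clip that takes $\mu$ as input has depth polylogarithmic in the input size and $1/\mu$ (Appendix A.3).

**3. Depth does not replace a hard rule.** Consider any network whose forward pass has uniform circuits of polylogarithmic depth. Unless P ⊆ polyL, it cannot reproduce a single clipped delta head on all inputs to accuracy $1/T$.

## 8 Limitations

First, the hardness results concern constructed inputs with growing key dimension. They do not exclude solvers that converge quickly on typical data. Second, the neutral reduction has quasi-polynomial size, so Corollary 1 assumes more than NC ≠ P. Third, the smooth boundary is only partly resolved. For example, $r^3/(1+r^2)$ has zero slope at a single point and is not covered. Fourth, we treat matrix memories and do not classify MLP memories. Finally, we count passes and make no claim about wall-clock time or task accuracy.

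## 9 Conclusion

For rational piecewise-linear surprise gates, and assuming P ⊄ polyL, a nonlinear delta rule is parallelizable exactly when repeating a trial acts as a strict contraction on the error. Such rules reduce to logarithmically many Rescorla–Wagner passes. The other nonlinear rules in this family can evaluate arbitrary circuits, even when they are stable, and so can PH-attention.

## Appendix A: Proofs and Derivations

We use the P-completeness of circuit evaluation (Ladner, 1975; Greenlaw et al., 1995) in the following form. Each node is the constant $0$ or the NAND of two earlier nodes, and the task is to compute the last node. In the hardness proofs values are scalars, so the state is a vector.

### A.1 Theorem 2, Theorem 1(i), Proposition 2 and Corollary 1

**Theorem 2.** Expand Eq. 2 and use $\|D_t\|\le1$ and $\beta_t\|k_t\|^2\le1$:
$$
\begin{aligned}
\|S_t\|_F^2&\le\|S_{t-1}\|_F^2+2\beta_t\langle p_t,z_t-p_t\rangle+\beta_t\|z_t-p_t\|^2\\
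&=\|S_{t-1}\|_F^2+\beta_t\big(\|z_t\|^2-\|p_t\|^2\big).
\end{aligned}
$$
Summing over time gives
$$
\|Pz\|_\beta\le\|z\|_\beta,\qquad\max_t\|S_t\|_F\le\|z\|_\beta .\tag{5}
$$
A pass is linear in $z$, so the iteration in Eq. 3 is a $\theta$-contraction.

Let $e$ be the error sequence of the nonlinear rule, and put $z^*=v-\mathcal N(e)$. By induction on $t$, the pass on $z^*$ has the same states as the rule. Hence $e=v-Pz^*$, and $z^*$ is the fixed point of Eq. 3. Moreover,
$$
\|z^*-v\|_\beta\le\theta\|e\|_\beta\le\theta\big(2\|v\|_\beta+\|z^*-v\|_\beta\big).
$$
Thus $\|z^{(j)}-z^*\|_\beta\le2\theta^j\|v\|_\beta/(1-\theta)$. Apply the second bound in Eq. 5 to $z^{(j)}-z^*$. ∎

**Theorem 1(i).** Take $D_t=I$, $\beta_t=1$ and $\theta=1-\mu$. The odd function $\nu(r)=r-f(r)$ is $\theta$-Lipschitz. Eq. 1 corresponds to $\mathcal N_t=\nu(\|e_t\|)\,e_t/\|e_t\|$.

For two errors with norms $r,s$ and cosine $c$, the required Lipschitz inequality is
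$$
\nu(r)^2+\nu(s)^2-2c\,\nu(r)\nu(s)\le\theta^2(r^2+s^2-2crs).
$$
It holds at $c=\pm1$, and both sides are affine in $c$. So it holds for all $c\in[-1,1]$, and Theorem 2 applies. ∎

**Proposition 2.** Here $\mathcal N_t=-h(\alpha_t)\,\mathrm{clip}_C(e_t)$. For two error sequences,
$$
\|\mathcal N_t(e)-\mathcal N_t(e')\|\le\sup|h|\,\|e_t-e'_t\|+C\,\mathrm{Lip}(h)\,|\alpha_t-\alpha'_t| .
$$
Since $\langle k_t^{\circ2},k_s^{\circ2}\rangle\le1$,
$$
|\alpha_t-\alpha'_t|\le\sum_{s<t}\eta(1-\eta)^{t-1-s}\|e_s-e_s'\| .
$$
This is convolution with a kernel of total mass at most $1$, which does not increase the $\ell_2$ norm. So $\mathcal N$ is $\theta$-Lipschitz. ∎

**Corollary 1.** The states of a linear rule are iterated products of rational affine maps, which can be computed exactly in NC.

If all slopes lie in $(0,2)$, there are finitely many of them, and Theorem 1(i) gives accuracy $1/T$ after $O(\log T)$ rounds. Each round multiplies by the same rational matrix $P$ and applies a fixed rational piecewise-linear map to each entry. Over a common denominator, the bit length grows by at most an additive polynomial per round. The whole computation is therefore in NC.

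Every remaining profile falls under Theorem 1(ii) or 1(iii). ∎

### A.2 Proposition 1 (Circuits as Robust Inequalities)

**Encoding.** Merge the constant nodes. Write the circuit as $B_0=0$ and $B_t=1-B_{l(t)}B_{r(t)}$ for $1\le t\le n$, where $l(t),r(t)<t$.

Let $m=\lceil\log_2(n+1)\rceil$ and choose a prime $p\in[8mn,16mn]$. Identify each index $i\le n$ with its binary expansion, viewed as a point of $\mathbb F_p^m$. Let $\chi_i$ be the multilinear polynomial that equals $1$ at $i$ and $0$ at the other Boolean points. Define
$$
W_t(z)=\sum_{i\le t}B_i\,\chi_i(z).
$$
Then $W_0=0$, $W_n(n)=B_n$, and
$$
W_t(z)=W_{t-1}(z)+\chi_t(z)\big(1-W_{t-1}(l(t))\,W_{t-1}(r(t))\big).\tag{6}
$$
For each $t\ge1$ and $z\in\mathbb F_p^m$, let $\gamma=\gamma_{t,z}$ be the curve of degree at most $2$ with $\gamma(0)=z$, $\gamma(1)=l(t)$ and $\gamma(2)=r(t)$. The univariate polynomial $W_{t-1}\circ\gamma$ has degree at most $2m$.

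**The inequalities.** A *claim* is a triple $(t,z,c)$ with $c\in\mathbb F_p$. It is *true* if $W_t(z)=c$. Introduce a real unknown $x[t,z,c]$ for each claim, and impose:

1. $x[0,z,0]\ge1$ for every $z$.
2. For every $t\ge1$, every $z$, and every polynomial $h$ over $\mathbb F_p$ of degree at most $2m$,
$$
p\,x[t,z,c]-\sum_{s\in\mathbb F_p}x[t-1,\gamma(s),h(s)]\ge0,
$$
where $c=h(0)+\chi_t(z)(1-h(1)h(2))$.
3. $-x[n,n,0]-x[n,n,1]\ge-5/4$.

Set $x_{\rm out}=x[n,n,1]$. Each unknown and each inequality is indexed by $O(m\log p)=O(\log^2n)$ bits. The coefficients can be computed in that space without evaluating the circuit.

**Feasibility.** Give each true claim the value $1$. Give each false claim at level $t$ the value $2mt/p$, which is at most $1/4$. Types 1 and 3 hold, and so does type 2 when $(t,z,c)$ is true.

If $(t,z,c)$ is false, Eq. 6 shows that $h\ne W_{t-1}\circ\gamma$. These two polynomials agree at no more than $2m$ points. The sum over $s$ is then at most $2m+2m(t-1)=2mt$, as required.

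**Robustness.** Suppose $x$ violates no inequality by more than $\Delta'=1/(8(n+2))$. For a true claim at level $t\ge1$, take $h=W_{t-1}\circ\gamma$. All the claims in the resulting sum are true. By induction, every true claim at level $t$ has value at least $1-(t+1)\Delta'$.

The true output claim therefore has value at least $7/8$. By type 3, the other output claim has value at most $1/4+(n+2)\Delta'=3/8$.

**Unit normals.** Each inequality has the form $a\cdot x\ge b$, with $a$ integral and $\|a\|^2\le2p^2$. Add unknowns $y_1,\dots,y_{4p^2}$ and the inequalities $-y_i\ge0$. Replace $a\cdot x\ge b$ by
$$
\frac{a\cdot x+y_1+\dots+y_q}{2p}\ge\frac b{2p},\qquad q=4p^2-\|a\|^2 .
$$
All normals are now unit vectors, and the solution above extends by $y=0$.

A point that violates the new system by at most $\Delta$ violates the old one by at most $(2p+4p^2)\Delta\le5p^2\Delta$. Take $\Delta=\Delta'/(5p^2)$. ∎

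### A.3 Theorem 1(ii) (Neutral Rules)

Take the system of Proposition 1, let $x^*\in[0,1]^N$ be a solution, and put $\delta=\Delta/(2M)$. Given a function $\psi\ge0$, a *sweep* performs the following step for $i=1,\dots,M$ in order:
$$
x\leftarrow x+\psi(u)\,k_i,\qquad u=b_i-k_i\cdot x .\tag{7}
$$

**Lemma 1 (Relaxation).** *Let $\pi(u)=\psi(u)(2u-\psi(u))$. Suppose that for some $\kappa>0$:*

- *$\psi(u)\le2\delta$ when $u<\delta$;*
- *$\pi(u)\ge\kappa$ when $u\ge\delta$;*
- *$\pi(u)\ge-\kappa/(4M)$ for all $u$.*

*Run $J>4N/\kappa$ sweeps from $x=0$. Then more than half of them start at a point that violates no inequality by more than $\Delta$.*

*Proof.* We have $k_i\cdot(x-x^*)\le-u$ and $\psi\ge0$. So each step changes $\|x-x^*\|^2$ by at most $-\pi(u)$, and the sum of $\pi(u)$ over all steps is at most $\|x^*\|^2\le N$.

Call a sweep bad if one of its steps has $u\ge\delta$. If $J'$ sweeps are bad, then $J'\kappa-J\kappa/4\le N$. This gives $J'<J/2$.

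In any other sweep, each step has length at most $2\delta$. At the start of that sweep, each inequality is therefore violated by at most $\delta+2\delta(M-1)\le\Delta$. ∎

We now make the write rule perform Eq. 7. In each case we write $S=R+\lambda x$, where $\lambda>0$ is a scale and $R$ is a known reference vector, initially zero.

**Saturating profiles.** For inequality $i$, present the key $k_i$ with value $k_i\cdot R+\lambda b_i$. Then set $R\leftarrow R-f_\infty k_i$. The error is $\lambda u$, so $x$ follows Eq. 7 with
$$
\psi(u)=\frac{f(\lambda u)+f_\infty}{\lambda}\in\Big[0,\frac{2f_\infty}\lambda\Big].
$$
For $u<0$, saturation gives $\psi(u)\le C/(\lambda^2|u|)$. Hence $\pi(u)\ge-(2C+4f_\infty^2)/\lambda^2$ for all $u$. Taking $C$ rational, choose
$$
\lambda=\Big\lceil\frac{4M(2C+4f_\infty^2)}{f_\infty\delta}\Big\rceil,\qquad\kappa=\frac{f_\infty\delta}\lambda .
$$
Then $\psi\le\delta$ and $\pi\ge-\kappa/(4M)$ everywhere. For $u\ge\delta$ we have $\psi(u)\ge f_\infty/\lambda$ and $2u-\psi(u)\ge\delta$, so $\pi(u)\ge\kappa$. Lemma 1 applies.

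**Piecewise-linear profiles.** A *trial at operating point $r$*, with key $k$ and offset $b$, uses the value $r+k\cdot R+\lambda b$. Afterwards we set $R\leftarrow R+f(r)k$. With $u=b-k\cdot x$, its effect is
$$
x\leftarrow x+\frac{f(r+\lambda u)-f(r)}{\lambda}\,k .
$$
We use at most two operating points, both rational. Fix a rational $\rho>0$ smaller than the distance from each of them to any other breakpoint. Assume for now that $\lambda|u|\le\rho$.

Because $f'$ is even, any pair of adjacent slopes occurs in both orders. There are two cases.

*Some slope is $0$.* Since $f$ is not linear, some breakpoint has slope $0$ on its left and a slope $s\in(0,2]$ on its right. Operate at this breakpoint with key $\frac35k_i+\frac45\mathbf e$ and offset $\frac35b_i$. Here $\mathbf e$ is the basis vector of a new coordinate that is never used again. On the original coordinates, this is Eq. 7 with $\psi(u)=\frac{9s}{25}\max(u,0)$.

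*No slope is $0$.* Then some slope is $2$, and some breakpoint has a slope $s\in(0,2)$ on its left and slope $2$ on its right. Use two trials, both with key $k_i$ and offset $b_i$. The first operates inside a piece of slope $2$. It adds $2uk_i$ and changes the violation to $-u$. The second operates at the breakpoint. It adds $-2uk_i$ if $u\le0$, and $-suk_i$ if $u>0$. Together they give Eq. 7 with $\psi(u)=(2-s)\max(u,0)$.

In both cases $\psi(u)=\omega\max(u,0)$ for a constant $\omega\in(0,2)$. Lemma 1 applies with $\kappa=\omega(2-\omega)\delta^2$.

Also $\pi\ge0$, so the steps of Eq. 7 never increase $\|x-x^*\|$. This gives $|u|\le1+2\sqrt N\le3N$. Choosing $\lambda=\rho/(3N)$ therefore justifies the assumption $\lambda|u|\le\rho$, by induction on the steps.

**The reduction.** Output the trials for $J=\lfloor4N/\kappa\rfloor+1$ sweeps. Their number, their values and $1/\lambda$ are all bounded by $n^{O(\log n)}$. The vector $R$ is a sum of known multiples of earlier keys. So each value can be computed with counters of $O(\log^2n)$ bits. Append dummy trials until $T$ exceeds $8/\lambda$ and every $|v_t|$.

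Any valid output determines $x_{\rm out}$ at the start of each sweep to within $1/8$. Compare these estimates with $5/8$ and take the majority. By Lemma 1 and Proposition 1(c), the result is the circuit's value. ∎

**Dependence on the leak.** If $f$ has slopes in $[0,2]$, each step is 1-Lipschitz and moves the zero state by at most $2|v_t|$. Thus $\|S_t\|\le2T^2$ and $|e_t|\le3T^2$. The steps of $f_\mu$ are also 1-Lipschitz, and $|f_\mu(r)-f(r)|\le\mu|r|$. The two trajectories therefore differ by at most $3\mu T^3$. Taking $\mu=T^{-5}$, and padding to improve the accuracy, reduces the clip to the leaky clip. This proves the claim in Section 7.

### A.4 Theorem 1(iii) (Expanding Rules)

We build one fixed, error-tolerant NAND gate on four coordinates.

**Available maps.** A *move* is a map $x\mapsto x+f(v-k\cdot x)\,k$ of $\mathbb R^4$, with $\|k\|\le1$. If $k$ and $v$ are rational, a single trial realizes the move. Indeed, $1-\|k\|^2$ is a sum of four rational squares, so $k$ extends to a unit key using four new coordinates. These coordinates hold zero and are never used again.

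Let $\mathcal G$ be the closure of the finite compositions of rational moves, under uniform convergence on compact sets. By continuity, $\mathcal G$ contains all moves and is closed under composition.

Call a scalar map $\varphi$ *available* if, for every unit vector $q$, the map
$$
x\mapsto x+\big(\varphi(q\cdot x)-q\cdot x\big)q
$$
lies in $\mathcal G$. Available maps are closed under composition and under locally uniform limits. Replacing $q$ by $-q$ shows that they are closed under $\varphi\mapsto\varphi^*$, where $\varphi^*(y)=-\varphi(-y)$. Taking $k=cq$ shows that
$$
y\mapsto y+c\,f(v-cy)\tag{8}
$$
is available for every $v$ and every $c\in(0,1]$.

**Step 1: affine maps with slope in $[0,1]$ are available.** Choose $v$ with $f(v)>0$. For $a>0$, iterate Eq. 8 a total of $\lfloor a/(cf(v))\rfloor$ times. As $c\to0$, this converges to translation by $a$. The map $\varphi^*$ gives negative translations.

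Next choose $r$ with $f'(r)>0$. Eq. 8 followed by a translation gives
$$
y\mapsto y+c\big(f(r-cy)-f(r)\big)=y\big(1-c^2(f'(r)+o(1))\big)
$$
as $c\to0$, uniformly for bounded $y$. Iterating $\lfloor\log(1/\rho)/(c^2f'(r))\rfloor$ times converges to $y\mapsto\rho y$, for any $\rho\in(0,1)$. Slope $0$ follows by a further limit.

**Step 2: a steep map.** If $f$ has a negative slope, let $G(y)=y-cf(cy)$. Take $c=1$ in the smooth case. In the piecewise-linear case, take $c$ small enough that $G$ is nondecreasing. This $G$ is available by Eq. 8.

If $f$ has no negative slope, it has a slope above $2$. Let $G(y)=f(y)-y$. Now $-G$ is available by Eq. 8.

In both cases $G$ has a slope above $1$. Also $|G(y)|\le|y|$, because the gate lies in $[0,2]$. In the piecewise-linear case, all slopes of $G$ are at least $-1$.

For any $y_0$ and any $\Lambda>1$, put
$$
\Phi(y)=\frac{G(y_0+y)-G(y_0)}{\Lambda}.
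$$
By Step 1, either $\Phi$ or $-\Phi$ is available. Since $(-\Phi)^*\circ(-\Phi)=\Phi\circ\Phi$, the even iterates of $\Phi$ are available in both cases.

**Step 3: a threshold.** We choose $y_0$ and $\Lambda$ so that there are $h>0$ and $y_-<0<y_+$ with the following property. The iterates of $\Phi$ converge to $y_+$ uniformly on compact subsets of $(0,h]$, and to $y_-$ uniformly on compact subsets of $[-h,0)$.

*Smooth case.* Choose $\Lambda_0>1$ below some value of $G'$, and let $(A,B)$ be a component of $\{G'>\Lambda_0\}$. It is bounded because $|G(y)|\le|y|$. Let $G'$ attain its maximum $s$ on $[A,B]$ at the interior point $y_0$.

The average slopes of $G$ on $[A,y_0]$ and on $[y_0,B]$ are both below $s$. Choose $\Lambda\in(1,s)$ above both. Then $\Phi$ is increasing on $[A-y_0,B-y_0]$, it moves both endpoints inward, and $\Phi'(0)>1$.

Let $y_-$ and $y_+$ be the nearest nonzero fixed points on either side of $0$. Monotonicity gives the stated convergence, with $h=\min(|y_-|,y_+)$.

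*Piecewise-linear case.* The largest slope $s>1$ of $G$ occurs on a bounded piece, again because $|G(y)|\le|y|$. Let $y_0$ be its midpoint and $2h$ its length. The two neighboring slopes lie in $[-1,s)$.

Take $\Lambda$ slightly below $s$. Then $\Phi(y)=(s/\Lambda)y$ on $[-h,h]$. On the next piece to the right,
$$
\Phi(h+u)=h+\zeta+s'u,\qquad\zeta=(s/\Lambda-1)h,\qquad|s'|<1 .
$$
As $\Lambda\uparrow s$, we have $\zeta\to0$ while $|s'|$ stays bounded away from $1$. So for $\Lambda$ close to $s$, the interval
$$
\big[h,\ h+\zeta/(1-\max(s',0))\big]
$$
lies in that piece. The map $\Phi$ contracts this interval into itself. Every orbit from $(0,h]$ enters it, within a number of steps that is bounded on compact subsets. Let $y_+$ be the fixed point in this interval. The same argument on the left gives $y_-$.

**Step 4: the gate.** Encode $0$ by $y_-$ and $1$ by $y_+$, and let $L=y_+-y_-$. Suppose that $x_1,x_2$ are within $L/8$ of the codes of two bits, and that $x_3=x_4=0$.

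Project onto the hyperplane
$$
x_1+x_2+x_3+x_4=2y_+-L/2 .
$$
This applies a constant map along $(1,1,1,1)/2$, so it lies in $\mathcal G$. Afterwards $x_3=x_4$, with absolute value in $[L/16,L/2]$. This common value is negative exactly when both input bits are $1$.

Scale $x_3$ and $x_4$ into $[-h,h]$ by Step 1, and apply a large even iterate of $\Phi$ to each. Both are then within $L/16$ of the code for the NAND of the inputs.

The valid inputs form a compact set. So some finite sequence of rational moves approximates this whole procedure to within $L/16$ on all of them. That fixed sequence consumes two bits stored to within $L/8$, and produces two copies of their NAND stored to within $L/8$.

Constants are written by approximating constant maps. Larger fan-out is obtained from chains of double negations, using $\neg x=\mathrm{NAND}(x,1)$. A logarithmic-space machine can list these fixed sequences gate by gate, with new coordinates for every output. Reading the last output to within $L/4$ decides the circuit. Appending dummy trials ensures that $1/T\le L/4$ and $|v_t|\le T$. ∎

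### A.5 Theorem 3 (PH-Attention Is P-Hard)

Let the circuit have $n$ nodes. We may assume that the two inputs of each gate are distinct nodes. Put $c_0=\sigma(b)$. Put $c_1=1$ if $w>0$, and $c_1=0$ if $w<0$. These numbers encode the bits $0$ and $1$. Let $L=|c_1-c_0|\in(0,1)$.

Take the key dimension $d=\max(3n,d_0)$, where $d_0$ is a sufficiently large constant depending on $w,b,\eta$. Let $\xi=d^{-2}$. Let $V$ be a fixed integer multiple of $d$ with $\eta(1-\eta)V\ge\epsilon d$. We measure states, values, errors and traces in units of $V$.

**The trials.** Each node $o$ has its own coordinate, with basis vector $\mathbf e_o$. For a constant node, present $\mathbf e_o$ with value $1$ and base gate $1/2$. Its trace is zero, so this sets $S_o=c_0$.

For a gate $o$ with inputs $i,j$, use three trials.

1. *Background.* Present a new coordinate alone, with value $1$ and base gate $1/2$.
2. *Compound.* Present $(\mathbf e_i+\mathbf e_j+\mathbf e_o+\mathbf e_{o'})/2$, where $o'$ is another new coordinate, with value $c_1$ and base gate $\xi/(2n)$.
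3. *Acquisition.* Present $\mathbf e_o$ with value $1$ and base gate $1/2$.

**The invariant.** We show by induction that:

- every error has size at most $2$;
- every finished node with bit $1$ stays within $2\xi$ of $c_1$;
- every finished node with bit $0$ stays within $L/4$ of $c_0$.

A compound trial changes any coordinate by at most $\xi/n$. An acquisition trial maps $S_o$ to $\tau+(1-\tau)S_o$, where $\tau=\sigma(w\alpha+b)$. From then on only compound trials touch $S_o$. There are at most $n$ compound trials in all, so $S_o$ stays within $\xi$ of $\tau$. Likewise, constant nodes stay within $\xi$ of $c_0$.

The error on the compound trial is $e=c_1-(S_i+S_j)/2$. By the invariant, $|e|\le2$. The errors on the other trials are $1$ or $1-S_o$ with $|S_o|\le\xi$, so they also have size at most $2$.

**The associability.** Just before acquisition, the trace entry of $o$ is $\eta|e|/4$. The sum of all trace entries is at most $2$, since it is a discounted average of error sizes. It is at least $\eta(1-\eta)$, because of the background trial. By the choice of $V$, the floor $\epsilon$ is inactive. Therefore
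$$
\frac{\eta d}{8}\,|e|\ \le\ \alpha\ \le\ \frac{d}{4(1-\eta)}\,|e| .
$$

If both inputs are $1$, then $|e|\le2\xi$, so $\alpha\le1/(2(1-\eta)d)$. For large $d_0$ this gives $|\tau-c_0|+\xi\le L/4$.

Otherwise some input is $0$. For every such input, $c_1-S$ has the sign of $c_1-c_0$ and size at least $3L/4$. Hence $|e|\ge3L/8-\xi\ge L/4$, and $\alpha\ge\eta Ld/32$. For large $d_0$,
$$
|\tau-c_1|\le\exp(|b|-|w|\alpha)\le\xi .
$$

In both cases $S_o$ encodes the NAND of the inputs, and the invariant is preserved.

The trials can be listed in logarithmic space and padded so that $T\ge\max(V,8/L)$. In the original units, reading the last node to within $VL/8$ decides the circuit. ∎

## References

- Agmon, S. (1954). The relaxation method for linear inequalities. *Canadian Journal of Mathematics*.
- Behrouz, A., Razaviyayn, M., Zhong, P., and Mirrokni, V. (2025). It's all connected: A journey through test-time memorization, attentional bias, retention, and online optimization.
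- Borodin, A. (1977). On relating time and space to size and depth. *SIAM Journal on Computing*.
- Chatziafratis, V., Roughgarden, T., and Wang, J. (2019). On the computational power of online gradient descent. *COLT*.
- Feige, U. and Kilian, J. (1997). Making games short. *STOC*.
- Fortnow, L. and Lund, C. (1993). Interactive proof systems and alternating time-space complexity. *Theoretical Computer Science*.
- Goldwasser, S., Kalai, Y., and Rothblum, G. (2015). Delegating computation: Interactive proofs for muggles. *Journal of the ACM*.
- Gonzalez, X., Kozachkov, L., Zoltowski, D., Clarkson, K., and Linderman, S. (2025). Predictability enables parallelization of nonlinear state space models.
- Greenlaw, R., Hoover, H., and Ruzzo, W. (1995). *Limits to Parallel Computation*. Oxford University Press.
- Hassibi, B., Sayed, A., and Kailath, T. (1996). $H^\infty$ optimality of the LMS algorithm. *IEEE Transactions on Signal Processing*.
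- Kalai, Y., Raz, R., and Regev, O. (2016). On the space complexity of linear programming with preprocessing. *ITCS*.
- Ladner, R. (1975). The circuit value problem is log space complete for P. *SIGACT News*.
- Lim, Y. H., Zhu, Q., Selfridge, J., and Kasim, M. F. (2024). Parallelizing non-linear sequential models over the sequence length. *ICLR*.
- Loo, N., Tumma, N., Rusch, T. K., Lechner, M., Amini, A., and Rus, D. (2026). ParaTTT: Parallelizing test-time training layers with deep memories. arXiv:2610.38255.
- Merrill, W. et al. (2026). Why are linear RNNs more parallelizable?
- Motzkin, T. and Schoenberg, I. (1954). The relaxation method for linear inequalities. *Canadian Journal of Mathematics*.
- Pearce, J. and Hall, G. (1980). A model for Pavlovian learning. *Psychological Review*.
- Qiao, M. (2025). Attention as conditioning: What classical learning theory predicts about linear transformers. arXiv:2508.08289.
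- Rupp, M. and Sayed, A. (1996). A time-domain feedback analysis of filtered-error adaptive gradient algorithms. *IEEE Transactions on Signal Processing*.
- Sun, Y. et al. (2024). Learning to (learn at test time): RNNs with expressive hidden states.
- von Oswald, J. et al. (2025). MesaNet: Sequence modeling by locally optimal test-time training. arXiv:2506.05233.
- Yang, S., Wang, B., Zhang, Y., Shen, Y., and Kim, Y. (2024). Parallelizing linear transformers with the delta rule over sequence length. *NeurIPS*.
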